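# An elementary derivation of the distribution function of a Dirichlet mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be the mean of a Dirichlet process on the real line with parameter $\alpha$, and assume that it exists almost surely. Cifarelli and Regazzini (1990) gave two formulas for the distribution function of $Y$ when $\alpha$ is not degenerate. We derive both from a single antiderivative, without contour deformation, hypergeometric functions or inversion theorems for generalized Stieltjes transforms. The first is proved whenever $\alpha$ has total mass greater than one and support bounded below. The second is proved for any total mass and support, to the left of every atom of mass at least one. This restriction is missing from the 1990 statement, and we show that it is necessary. A smoothed form of the second formula holds whatever the masses of the atoms.

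*AMS subject classifications.* Primary 62E15; secondary 60G57, 44A15.

*Key words and phrases.* Dirichlet process, random mean, generalized Stieltjes transform, Cauchy kernel.

## 0. Introduction

This paper concerns the distribution function $\mathscr M$ of $Y=\int v\,\chi(dv)$, where $\chi$ is the Dirichlet process of Ferguson (1973), with a parameter $\alpha$ of total mass $a$. Theorem 1 of Cifarelli and Regazzini (1990) expresses $\mathscr M$ in terms of $\alpha$. Its proof obtains the Stieltjes transform of order $a$ from a moment recursion and a partial differential equation. The transform is then inverted by theorems of Hirschman and Widder (1955), Sumner (1949) and Stieltjes, with separate arguments for $a>1$, $a<1$ and $a=1$.

Short computations of the transform have long been available; see Tsilevich, Vershik and Yor (2000), Lijoi and Regazzini (2004) and Pitman (2018). Most of the work lies in the inversion, for which three later approaches are relevant. Regazzini, Guglielmi and Di Nunno (2002) use Fourier inversion of a characteristic function found by Hannum, Hollander and Langberg (1981). Lijoi and Regazzini (2004), whose approach is the closest to ours, pass to the transform of order one through Lauricella's functions and then apply the Stieltjes–Perron formula. For $a<1$ they need a loop integral and analytic continuation in the order. Schwarz (2005) proves an inversion formula on a half-line by representing the delta function as a contour integral. He also gives a short derivation by Laplace transforms when the transform is the Cauchy integral of its jump across the cut. The subject is surveyed by Lijoi and Prünster (2009), and Dolera and Favaro (2026) extend the transform method to the variance.

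Our inversion consists in adding a small Cauchy variable to $Y$. If the support of $\alpha$ is bounded below, one interchange of integrals gives the distribution function of the sum exactly, for all $a>0$ at once; this is (3.5) below. The resulting identity bounds its own tail, so a single limit removes both the Cauchy variable and the condition on the support. The antiderivative used in (3.5), evaluated along a semicircle, gives the other formula of the theorem. The proof needs only elementary properties of gamma variables, the standard theorems of integration, and the fact that the Cauchy kernel is an approximate identity.

One point of the 1990 statement has to be amended. Its second formula is asserted whenever the mass of $\alpha$ at the left end of the support is less than one, but it is false if an atom of mass at least one lies elsewhere. The restriction is known: James, Lijoi and Prünster (2008, display (10)) quote the formula with it. (There is also a published correction, Cifarelli and Regazzini (1994), which we have not seen.) We prove the formula on every half-line $(-\infty,b)$, $b\le\infty$, on which it is true, and give a version that covers the remaining cases.

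Section 1 fixes the notation and records the antiderivative. Section 2 computes the transform, by the known argument. Section 3 states and proves the theorem. Section 4, which is not needed for that proof, shows that the restriction on atoms is sharp.

## 1. Preliminaries

Let $\alpha$ be a finite nonnull Borel measure on $\mathbb R$. Put $a=\alpha(\mathbb R)$ and $A(u)=\alpha((-\infty,u])$, and let $\tau\ge-\infty$ be the infimum of the support of $\alpha$. We call $\alpha$ *degenerate* if it is concentrated at one point.

A random probability measure $\chi$ is a *Dirichlet process with parameter* $\alpha$ if, for every finite Borel partition $B_1,\dots,B_k$ of $\mathbb R$, the vector $(\chi(B_j))_j$ has the law of $(Z_j/Z)_j$. Here the $Z_j$ are independent gamma variables with scale 1 and shapes $\alpha(B_j)$, and $Z=\sum_j Z_j$. Recall that such a sum is again a gamma variable and is independent of the proportions $(Z_j/Z)_j$. It is immediate from the definition that the image of $\chi$ under a measurable map $\psi$ is a Dirichlet process with parameter $\alpha\psi^{-1}$. The following is assumed throughout.

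**Condition $(*)$.** $\int|v|\,\chi(dv)<\infty$ almost surely.

Let $C$ be a standard Cauchy variable independent of $\chi$. For $\varepsilon>0$, the density of $\varepsilon C$ is the even function $\pi^{-1}\operatorname{Im}(t-i\varepsilon)^{-1}$. Hence $Y+\varepsilon C$ has distribution function and density

$$
\mathscr M_\varepsilon(x)=\frac1\pi\int_{\mathbb R}\mathscr M(t)\operatorname{Im}\frac1{t-x-i\varepsilon}\,dt,
\qquad
m_\varepsilon(u)=\frac1\pi\,\mathsf E\operatorname{Im}\frac1{Y-u-i\varepsilon}.
\tag{1.1}
$$

If $Y$ has a density $m$, then $m_\varepsilon\to m$ in $L^1$ as $\varepsilon\downarrow0$, by continuity of translation in $L^1$.

Logarithms and powers take their principal values. Let $p>0$, $\xi<x$ and $\operatorname{Im}w<0$. Let $\gamma$ run from $\xi$ to $x$, either along the real axis or along the upper semicircle with diameter $[\xi,x]$. Since

$$
\frac{d}{dz}\,\frac{(x-z)^p}{(w-z)^p}=p\,(x-w)\,\frac{(x-z)^{p-1}}{(w-z)^{p+1}},
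$$

we have

$$
p\int_\gamma\frac{(x-z)^{p-1}}{(w-z)^{p+1}}\,dz=\frac1{w-x}\cdot\frac{(x-\xi)^p}{(w-\xi)^p}.
\tag{1.2}
$$

Letting $\xi\to-\infty$ along the real axis gives

$$
p\int_{-\infty}^x\frac{(x-u)^{p-1}}{(w-u)^{p+1}}\,du=\frac1{w-x}.
\tag{1.3}
$$

This is the beta integral behind the classical change of order in Stieltjes transforms [see Koornwinder (2015), Section 8]. With $p=a-1$, it also underlies the case $a>1$ in Lijoi and Regazzini (2004, Section 6.1).

## 2. The generalized Stieltjes transform of the mean

The proof of the next lemma combines the gamma argument presented in Tsilevich, Vershik and Yor (2000) and Pitman (2018) with the approximation in Lijoi and Regazzini (2004, Theorem 1). The logarithmic condition is that of Feigin and Tweedie (1989).

**Lemma 1.** *Under Condition $(*)$, $\int\log(1+|v|)\,\alpha(dv)<\infty$, and for $\operatorname{Im}z>0$,*

$$
G(z):=\mathsf E\,(Y-z)^{-a}=\exp\Big\{-\int\log(v-z)\,\alpha(dv)\Big\}.
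\tag{2.1}
$$

**Proof.** Let $f=\sum_j\lambda_j1_{B_j}$ with $\operatorname{Re}\lambda_j>0$. The variable $W=\sum_j\lambda_jZ_j/Z$ has the law of $\int f\,d\chi$ and is independent of $Z$. A gamma variable $X$ of shape $b$ satisfies $\mathsf E\,e^{(1-\lambda)X}=\lambda^{-b}$ for $\operatorname{Re}\lambda>0$, with absolute convergence. Taking expectations in $e^{(1-W)Z}=\prod_je^{(1-\lambda_j)Z_j}$ therefore gives

$$
\mathsf E\Big(\int f\,d\chi\Big)^{-a}=\exp\Big\{-\int\log f\,d\alpha\Big\}.
$$

Choose real simple functions with $\phi_n(v)\to v$ and $|\phi_n(v)|\uparrow|v|$. For $f=1+|\phi_n|$, the left side has a positive limit by $(*)$, so monotone convergence proves the first assertion.

Now take $f=i(\phi_n-z)$ and cancel the factor $i^{-a}$. The variable on the left is bounded in modulus by $(\operatorname{Im}z)^{-a}$, and $|\log(\phi_n(v)-z)|\le c_z+\log(1+|v|)$ for a constant $c_z$. Dominated convergence gives (2.1). □

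Two remarks complete the section.

**R1.** Since $(Y-z)^{-a}=a\int_Y^\infty(t-z)^{-a-1}dt$, Fubini's theorem gives

$$
G(z)=a\int_{\mathbb R}\mathscr M(t)\,(t-z)^{-a-1}\,dt.
\tag{2.2}
$$

Cifarelli and Regazzini raise the order in this way when $a<1$. We do so for every $a$.

**R2.** Put

$$
K(u)=\exp\Big\{-\int\log\min(1,|v-u|)\,\alpha(dv)\Big\}\in[1,\infty].
$$

*If $r>0$ and $r\,\alpha\{v_0\}<1$, then $K^r$ is integrable near $v_0$.*

Indeed, choose $\delta\in(0,1/3)$ so that $J=[v_0-2\delta,v_0+2\delta]$ has mass $b=\alpha(J)<1/r$, and let $|u-v_0|<\delta$. If $b=0$, then $K(u)\le\delta^{-a}$. Otherwise Jensen's inequality gives

$$
K(u)^r\le\delta^{-ar}\,\frac1b\int_J|v-u|^{-rb}\,\alpha(dv),
$$

which is integrable over $|u-v_0|<\delta$ because $rb<1$.

Every $v_0$ admits such an $r$, so $K$ is finite almost everywhere. If $K(u)<\infty$, then $u$ is not an atom, $\log|v-u|$ is $\alpha$-integrable, and we may define

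$$
H(u)=\exp\Big\{-\int\log|v-u|\,\alpha(dv)\Big\}<\infty.
$$

## 3. The distribution function of the mean

We first need a known fact [cf. Lijoi and Regazzini (2004), Proposition 2], which follows by conditioning.

**Lemma 2.** *Under Condition $(*)$, if $\alpha$ is not degenerate, then $Y$ has a density $m$.*

**Proof.** Choose $c$ with $0<A(c)<a$. Then $\beta=\chi((-\infty,c])$ has a beta density, and $Y=\beta Y_1+(1-\beta)Y_2$, where $Y_1\le c<Y_2$ are the means of the normalized restrictions of $\chi$ to $(-\infty,c]$ and $(c,\infty)$. The independence of gamma sums and proportions, applied to finite partitions of these two half-lines, shows that $\beta$ is independent of the pair of normalized restrictions. Thus, given $(Y_1,Y_2)$, the variable $Y$ is a nonconstant affine function of a beta variable. □

**Theorem 1.** *Let $\chi$ be a Dirichlet process with parameter $\alpha$ that satisfies Condition $(*)$. If $\alpha$ is concentrated at one point, $Y$ equals that point almost surely. Otherwise the following hold.*

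*(i) Suppose that $\tau>-\infty$ and $a>1$; the latter is automatic if $A(\tau)\ge1$. Then $\mathscr M(x)=0$ for $x<\tau$ and $\mathscr M(x)=\int_\tau^xm(u)\,du$ for $x\ge\tau$, where, for almost every $u>\tau$,*

$$
\begin{aligned}
m(u)=\frac{2^{a-3}(a-1)}{\pi(u-\tau)}\int_{-\pi}^{\pi}&\Big(\cos\frac y2\Big)^{a-2}
\cos\Big\{\int_\tau^\infty q(v;u,y)(u-\tau)\sin y\,dv-\frac{ay}2\Big\}\\
&\times\exp\Big\{-\int_\tau^\infty q(v;u,y)\big[(u-\tau)\cos y+v-\tau\big]\,dv\Big\}\,dy
\end{aligned}
\tag{3.1}
$$

*and*

$$
q(v;u,y)=\frac{a-A(v)}{(u-\tau)^2+(v-\tau)^2+2(u-\tau)(v-\tau)\cos y}.
$$

*(ii) Let $\tau\ge-\infty$ and $a>0$ be arbitrary. If every atom of $\alpha$ in $(-\infty,x]$ has mass less than one, then*

$$
\mathscr M(x)=\frac1\pi\int_{-\infty}^x(x-u)^{a-1}\sin\{\pi A(u)\}\,H(u)\,du.
\tag{3.2}
$$

*(iii) Whatever the support and the masses of the atoms, for all $x\in\mathbb R$ and $\varepsilon>0$,*

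$$
\mathscr M_\varepsilon(x)=\frac1\pi\int_{-\infty}^x(x-u)^{a-1}\operatorname{Im}G(u+i\varepsilon)\,du,
\tag{3.3}
$$

*and $\mathscr M_\varepsilon(x)\to\mathscr M(x)$ as $\varepsilon\downarrow0$.*

*The integrals in (3.1)–(3.3) converge absolutely.*

The integrand in (3.2) vanishes for $u<\tau$. For $u>\tau$,

$$
H(u)=(u-\tau)^{-A(\tau)}\exp\Big\{-\int_{(\tau,\infty)}\log|v-u|\,dA(v)\Big\},
$$

the first factor being 1 if $\tau=-\infty$. So (3.1) and (3.2) are the formulas of parts (i) and (ii) of the 1990 theorem.

**Proof.** If $\alpha$ is concentrated at one point, so is $\chi$, almost surely. Assume from now on that $\alpha$ is not degenerate. Note that $Y\ge\tau$ almost surely.

*Part (i).* Fix $u>\tau$ with $K(u)<\infty$, and put $s=u-\tau$ and $\xi=\tau-s$. Let $\gamma$ be the semicircle $z=\tau-se^{-iy}$, $0\le y\le\pi$, which runs from $\xi$ to $u$. Apply (1.2) with $p=a-1$, $x=u$ and $w=Y-i\varepsilon$. Since $|w-z|\ge\varepsilon$ on $\gamma$, we may take expectations under the integral sign:

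$$
(a-1)\int_\gamma(u-z)^{a-2}G(z+i\varepsilon)\,dz
=\mathsf E\,\frac1{Y-u-i\varepsilon}+\mathsf E\,R(Y-i\varepsilon),
$$

where

$$
R(w)=\frac1{w-u}\Big\{\frac{(u-\xi)^{a-1}}{(w-\xi)^{a-1}}-1\Big\}.
$$

The singularity of $R$ at $u$ is removable. Thus $R$ is bounded and continuous on $\operatorname{Re}w\ge\tau$, and real on $[\tau,\infty)$, so $\operatorname{Im}\mathsf E\,R(Y-i\varepsilon)\to0$ as $\varepsilon\downarrow0$.

For $v\ge\tau$ and $z\in\gamma$ we have $|v-z-i\varepsilon|\ge|v-z|\ge|v-u|$. Hence $|G(z+i\varepsilon)|\le H(u)$ by (2.1), and dominated convergence applies to the integral. Taking imaginary parts and using (1.1), we obtain

$$
\lim_{\varepsilon\downarrow0}m_\varepsilon(u)=\frac{a-1}\pi\operatorname{Im}\int_\gamma(u-z)^{a-2}G(z)\,dz.
\tag{3.4}
$$

Since $m_\varepsilon\to m$ in $L^1$, this limit equals $m(u)$ for almost every $u>\tau$.

It remains to write (3.4) in real form. Insert $\log(v-z)=\log(\tau-z)+\int_\tau^v(t-z)^{-1}dt$ in (2.1). Fubini's theorem, justified by the logarithmic moment, gives

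$$
G(z)=(\tau-z)^{-a}\exp\Big\{-\int_\tau^\infty\frac{a-A(v)}{v-z}\,dv\Big\}.
$$

On $\gamma$ we have $\tau-z=se^{-iy}$ and $u-z=2s\cos(y/2)\,e^{-iy/2}$, so

$$
\frac{(u-z)^{a-2}}{(\tau-z)^a}\,dz=\frac is\Big(2\cos\frac y2\Big)^{a-2}e^{iay/2}\,dy,
\qquad
\frac{a-A(v)}{v-z}=q(v;u,y)\,[\,s\cos y+v-\tau+is\sin y\,].
$$

Substitution in (3.4) yields (3.1), because the integrand of (3.1) is even in $y$.

*Parts (ii) and (iii).* These are proved together, in three steps.

*Step 1: the identity.* We show that (3.3) holds for any parameter with $\tau>-\infty$, degenerate or not. By (2.2), (1.3) with $p=a$, and (1.1),

$$
\begin{aligned}
\int_{-\infty}^x(x-u)^{a-1}\operatorname{Im}G(u+i\varepsilon)\,du
&=\int_\tau^\infty\mathscr M(t)\operatorname{Im}\Big\{a\int_{-\infty}^x\frac{(x-u)^{a-1}}{(t-i\varepsilon-u)^{a+1}}\,du\Big\}\,dt\\
&=\int_\tau^\infty\mathscr M(t)\operatorname{Im}\frac1{t-x-i\varepsilon}\,dt
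=\pi\mathscr M_\varepsilon(x).
\end{aligned}
\tag{3.5}
$$

To justify the interchange, note that $|\operatorname{Im}(s-i\varepsilon)^{-a-1}|$ is bounded for real $s$, and is at most $(a+1)\varepsilon s^{-a-2}$ for $s>0$. On $\{t\ge\tau,\ u\le x\}$, the modulus of the real integrand is therefore at most a constant times the integrable function $(x-u)^{a-1}\{1+(t-\tau)+(x-u)\}^{-a-2}$.

*Step 2: the tail.* Now let $\tau$ be arbitrary. Fix $x$, take $\varepsilon=0$ for (ii) or $\varepsilon>0$ for (iii), and put $\varepsilon_n=\varepsilon+1/n$ and $v_n=\max(v,-n)$. Let $F_n$ be the distribution function of $\int v_n\,\chi(dv)+\varepsilon_nC$, and $F$ that of $Y+\varepsilon C$. The former variables converge almost surely to the latter, and $F$ is continuous by Lemma 2. Hence $F_n\to F$ everywhere. Step 1, applied to the image of $\chi$ under $v\mapsto v_n$, gives for every $t$

$$
F_n(t)=\int_{-\infty}^t(t-u)^{a-1}g_n(u)\,du,
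\qquad
g_n(u)=\frac1\pi\operatorname{Im}\exp\Big\{-\int\log(v_n-u-i\varepsilon_n)\,\alpha(dv)\Big\}.
\tag{3.6}
$$

The imaginary part of the exponent is nonnegative, and equals

$$
\pi\int\mathsf P(v_n+\varepsilon_nC\le u)\,\alpha(dv)\le\pi\int\mathsf P\big(v-(\varepsilon+1)|C|\le u\big)\,\alpha(dv).
$$

The right side does not depend on $n$ and tends to 0 as $u\to-\infty$. So there is $u_0<x$ such that every $g_n$ is nonnegative on $(-\infty,u_0]$.

Let $t\le u_0$. For $u\le2t-x$ we have $t-u\le x-u\le2(t-u)$, and hence $(x-u)^{a-1}\le2^a(t-u)^{a-1}$. Using (3.6) at both $x$ and $t$, we get

$$
0\le F_n(x)-\int_{2t-x}^x(x-u)^{a-1}g_n(u)\,du\le2^aF_n(t).
\tag{3.7}
$$

*Step 3: the limit.* If $\varepsilon>0$, then $|g_n|\le\varepsilon^{-a}$, and $g_n(u)\to g(u):=\pi^{-1}\operatorname{Im}G(u+i\varepsilon)$ by Lemma 1 and dominated convergence.

If $\varepsilon=0$, then for $n\ge1-u$,

$$
\min(1,|v-u|)\le|v_n-u-i\varepsilon_n|\le1+|u|+|v|.
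$$

In particular $|g_n(u)|\le K(u)$. For $v\ne u$, the logarithm in (3.6) tends to $\log|v-u|-i\pi1_{\{v<u\}}$. When $K(u)<\infty$, the two bounds permit dominated convergence in $v$, so

$$
g_n(u)\to g(u):=\pi^{-1}\sin\{\pi A(u)\}\,H(u).
$$

Moreover, $(x-u)^{a-1}K(u)$ is integrable on $[2t-x,x]$. Indeed, the largest mass of a point in $(-\infty,x]$ is less than $\min(1,a)$, by hypothesis and nondegeneracy. Choose $1/r$ strictly between these two numbers. Then $K\in L^r[2t-x,x]$ by R2, while $(x-u)^{a-1}\in L^{r/(r-1)}[2t-x,x]$ because $a>1/r$, and Hölder's inequality applies.

In either case, dominated convergence in (3.7) gives

$$
0\le F(x)-\int_{2t-x}^x(x-u)^{a-1}g(u)\,du\le2^aF(t).
$$

Letting $t\to-\infty$ proves (3.2) and (3.3). The convergence is absolute because $g\ge0$ almost everywhere on $(-\infty,u_0]$. Finally, $\mathscr M_\varepsilon(x)\to\mathscr M(x)$ because $\mathscr M$ is continuous. □

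As in the 1990 paper, other linear functionals are handled by taking images.

**Corollary 1.** *Let $\chi$ be any Dirichlet process with parameter $\alpha$, and let $\psi:\mathbb R\to\mathbb R$ be measurable with $\int|\psi|\,d\chi<\infty$ almost surely. Then Theorem 1 applies to $\int\psi\,d\chi$, with $\alpha\psi^{-1}$ in place of $\alpha$ in both the hypotheses and the formulas.*

## 4. Atoms of mass at least one

Take $\alpha=\frac12\delta_0+\frac12\delta_1+\delta_2$. Here $A(\tau)=\frac12$, so the hypothesis printed in part (ii) of the 1990 theorem is met. For $x>2$, however, the right side of (3.2) is

$$
\int_0^1\frac{x-u}{2-u}\,\frac{du}{\pi\sqrt{u(1-u)}}>1.
$$

Every atom of mass at least one causes such a failure.

**Proposition 1.** *Assume Condition $(*)$, let $\alpha$ be nondegenerate, and let $-\infty<b\le\infty$. Formula (3.2) holds for all $x<b$, with an absolutely convergent integral, if and only if every atom of $\alpha$ in $(-\infty,b)$ has mass less than one.*

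**Proof.** Sufficiency is Theorem 1(ii). Conversely, suppose that the formula holds for all $x<b$ and that $\alpha\{v_0\}\ge1$, where $v_0<c<b$. Then $a>1$. Write $g=\pi^{-1}H\sin(\pi A)$. Absolute convergence at a point of $(c,b)$ gives $\int_{-\infty}^c(1+|u|)^{a-1}|g(u)|\,du<\infty$. The function

$$
N(t)=\int_{-\infty}^{\min(t,c)}(t-u)^{a-1}g(u)\,du
$$

equals $\mathscr M(t)$ for $t\le c$. Since $t-u\le(1+|t|)(1+|u|)$, it is $O((1+|t|)^{a-1})$, even with $|g|$ in place of $g$.

Write $\mathscr M=N+(\mathscr M-N)$ in (2.2). Fubini's theorem and the identity $a\int_u^\infty(t-u)^{a-1}(t-z)^{-a-1}dt=(u-z)^{-1}$, which is (1.3) after a change of variable, give

$$
G(z)=\int_{-\infty}^c\frac{g(u)}{u-z}\,du+a\int_c^\infty\frac{\mathscr M(t)-N(t)}{(t-z)^{a+1}}\,dt.
$$

Put $z=v_0+i\varepsilon$ and let $\varepsilon\downarrow0$. The second term stays bounded, and $\varepsilon$ times the first tends to 0 by dominated convergence. Thus $\varepsilon G(v_0+i\varepsilon)\to0$. But (2.1) and $\alpha\{v_0\}\ge1$ imply, for $\varepsilon\le1$,

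$$
\varepsilon\,|G(v_0+i\varepsilon)|\ge\exp\Big\{-\int\log(1+|v-v_0|)\,\alpha(dv)\Big\}>0,
$$

a contradiction. □

A nondegenerate parameter with such an atom has $a>1$. Its $\mathscr M$ is therefore given on the whole line by Theorem 1(i) if $\tau>-\infty$, and by Theorem 1(iii) in any case.
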